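# Weighted rank–one approximation with a sublogarithmic ratio, sharp for count matrices under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

***Abstract*— Finding the best rank–one approximation of a matrix in a weighted Frobenius norm is NP–hard. Ignoring the weights guarantees a factor $\kappa$, the ratio of the largest weight to the smallest. We give a randomized polynomial–time algorithm whose expected ratio is $O(\log\kappa/\log\log\kappa)$ for every real matrix and all positive weights, in every dimension. For non–negative integer–valued matrices with arbitrary weights, missing data included, we come within a factor $O(\log m/\log\log m)$ of the best rank–one matrix with entries in $[0,m]$. Assuming the Unique Games Conjecture, it is NP–hard to improve this second ratio by more than a constant factor.**

***Index Terms*— Weighted low–rank approximation; Count data; Approximation algorithm; Semidefinite programming; Fisher scoring; Unique Games Conjecture**

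## I. INTRODUCTION

Weighted least squares is the maximum likelihood method for a low–rank signal observed in independent Gaussian noise with known, unequal variances. The basic case is the fit of a dyad, i.e., a matrix $uv^\top$. Gabriel and Zamir [6] computed it by criss–cross regression, Srebro and Jaakkola [20] by an EM algorithm, and Ispány et al. [9] by Fisher scoring, with count matrices and mortality tables in view. These methods are local. As [9] and [20] point out, the objective function may have several local minima. This leaves open how close to the global minimum an efficient method can be guaranteed to come.

Gillis and Glineur [7] proved that the rank–one problem is NP–hard. Razenshteyn, Song and Woodruff [18] excluded ratios close to one under an average–case hypothesis. They also gave approximation schemes for structured weight matrices, e.g., those of low rank. Other guarantees assume incoherence and a spectral gap [14], have additive error and a larger output rank [3], or concern outputs that are not of low rank [21]. For general positive weights, the multiplicative guarantees known to us in polynomial time are polynomial in the ratio $\kappa$ of the extreme weights. The ordinary singular value decomposition (SVD) gives the factor $\kappa$.

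From rank three on, no finite ratio is possible when zero weights are allowed, unless P = NP, because exact completion is NP–hard, see [17] and [4]. We show that rank one behaves very differently.

The first part of the paper reduces the factor $\kappa$ to $O(\log\kappa/\log\log\kappa)$. For count matrices we obtain a ratio that does not depend on the weights at all. It is $O(\log m/\log\log m)$, relative to the dyads with entries in $[0,m]$.

The second part shows that this order in $m$ is optimal under the Unique Games Conjecture. In particular, under the conjecture it is NP–hard to achieve any constant ratio, even for non–negative data and positive weights. We do not prove a matching lower bound in terms of $\kappa$.

Several tools are borrowed. Gaussian rounding is due to Goemans and Williamson [8], and the semidefinite relaxation of phases is that of angular synchronization [19]. Symmetric truncated convex costs have been studied in metric labeling [5]. Signs are chosen by the algorithm of Agarwal et al. [1], combined with sampling as in [2]. The lower bound follows the reduction scheme of Khot et al. [11] and uses the invariance principle of [15]. Shifts with a rare wrap–around appear in [16], and triangle inequalities for correlated Gaussians in [12]. The new ingredients are a sawtooth rounding of random steepness and a matching argument over dyadic scales.

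Section II states the results. Section III describes the algorithm for non–negative data, and Section IV extends it to real data. Section V presents the lower bound. Section VI treats the logistic loss. The proofs are collected in the Appendix.

### Notation

The data matrix is $D\in\mathbb R^{I\times J}$, the weight matrix is $W\in\mathbb R_+^{I\times J}$, and $n:=I+J$. We write $\|X\|_W^2:=\sum_{i,j}w_{ij}x_{ij}^2$, and $\|X\|_F$ in the case of unit weights. Row indices $i$ and column indices $j$ are treated as elements of disjoint sets. The matrix of absolute values of $D$ is $|D|$, and $\mathrm i$ is the imaginary unit. For $x\ge16$ put

$$\Lambda(x):=\frac{\log x}{\log\log x}.$$

The letter $C$ denotes absolute constants that may change from line to line.

All algorithms are randomized. Finite precision, including the approximate solution of convex programs, adds an arbitrarily small $\varepsilon>0$ to the upper bounds, and we suppress this term. Polynomial time means polynomial in the input length and in $\log(1/\varepsilon)$. The constants are not optimized.

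## II. WEIGHTED DYADIC APPROXIMATION

The cost of a dyad $X=uv^\top$ is

$$Q(X):=\|D-X\|_W^2. \tag{1}$$

Let $Q^*$ be its infimum over all dyads. For $\rho\ge16$, let $Q_\rho$ be its minimum over the dyads with

$$|u_i|,\,|v_j|\in\{0\}\cup[1,\rho]\quad\text{for all } i,j. \tag{2}$$

The following theorem underlies both upper bounds.

**Theorem 1:** Let $W\ge0$ be arbitrary and let $\rho\ge16$ be given.

(a) If $D\ge0$, one can compute in polynomial time a non–negative dyad $\widehat X$ with $\mathsf E\,Q(\widehat X)\le C\Lambda(\rho)Q_\rho$.

(b) For any real $D$, one can compute in polynomial time a dyad $\widehat X$ with $\mathsf E\,Q(\widehat X)\le C\big(\Lambda(\rho)+\sqrt{\log n}\big)Q_\rho$.

For count data the lower bound in (2) can be dropped.

**Theorem 2:** Let $D$ have non–negative integer entries, let $W\ge0$ be arbitrary, and let $m\ge16$ be given. One can compute in polynomial time a non–negative dyad $\widehat X$ such that

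$$\mathsf E\,Q(\widehat X)\le C\Lambda(m)\,Q(X)$$

for every dyad $X$ with entries in $[0,m]$.

In these theorems only the competing dyad is restricted. The output may have entries outside the stated range. For positive weights we can compete with all dyads, and the dimension disappears from the ratio.

**Theorem 3:** Let $D$ be any real matrix. Suppose that the weights are positive and $\max w_{ij}\le\kappa\min w_{ij}$, where $\kappa\ge16$. One can compute in polynomial time a dyad $\widehat X$ with

$$\mathsf E\,Q(\widehat X)\le C\Lambda(\kappa)\,Q^*.$$

The last theorem shows that Theorem 2 is sharp, even when the output is unrestricted.

**Theorem 4:** Assume the Unique Games Conjecture. There are constants $c_0>0$ and $m_0$ such that, for every integer $m\ge m_0$, the following problem is NP–hard. Given $D\in\{0,1,\dots,m\}^{I\times J}$, positive weights $W$ and a number $Q_0>0$, distinguish between these cases:

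(i) some dyad with entries in $[0,m]$ has cost at most $Q_0$;

(ii) every dyad has cost at least $c_0\Lambda(m)Q_0$.

## III. RELAXATION AND ROUNDING

In this section $D\ge0$. By increasing $\rho$ we may suppose that it exceeds a large absolute constant. Put

$$R:=\log\rho,\qquad k:=\lceil(\log R)/10\rceil\ge4,\qquad \omega:=2\pi/k.$$

If $\theta=\log(u_iv_j/d_{ij})$, the cost of a cell is $w_{ij}d_{ij}^2(e^\theta-1)^2$. This function is flat for large negative $\theta$. A convex relaxation in $\theta$ may therefore charge only about $1/R$ for the error $\theta=-1$, by treating it as a mixture of an exact fit and a rare error of size $R$. Such a mixture still determines $\theta$ modulo $k$ almost exactly. We record this information in unit vectors and use it to correct the logarithms of the factors.

Call a cell *small* if $d_{ij}<1/2$, *large* if $d_{ij}>2\rho^2$, and *medium* otherwise. For each row or column $x$ introduce numbers $a_x\in[-R,R]$ and $z_x\in[0,1]$, and a unit vector $y_x\in\mathbb C^n$. For each small or medium cell introduce $p_{ij}\ge0$. On medium cells put $\theta_{ij}:=a_i+a_j-\log d_{ij}$.

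We minimize

$$\sum_{\text{medium}}w_{ij}d_{ij}^2p_{ij}+\sum_{\text{small}}w_{ij}p_{ij} \tag{3}$$

subject to the constraints

$$\begin{gathered}
\max\{z_i,z_j\}\le p_{ij},\qquad e^{\theta_{ij}}-1\le\sqrt{p_{ij}},\\
-\theta_{ij}\le2\sqrt{p_{ij}}+20Rp_{ij},\qquad \|y_i-d_{ij}^{\,\mathrm i\omega}y_j\|^2\le16p_{ij}
\end{gathered} \tag{4}$$

on the medium cells, and

$$\max\{1,e^{2(a_i+a_j)}\}\le p_{ij}+z_i+z_j \tag{5}$$

on the small cells. This is a convex program in $a$, $z$, $p$ and the Gram matrix of the vectors $y_x$.

**Lemma 1:** The minimum of (3) under (4) and (5) is at most $4Q_\rho$.

For $0<\sigma\le1/2$, let $S$ be the continuous $k$–periodic function with $S(0)=0$ that has slope $1$ on $[0,(1-\sigma)k]$ and slope $1-1/\sigma$ on $[(1-\sigma)k,k]$. Define $F:\mathbb C\to[0,k]$ by

$$F(re^{\mathrm i\omega\varphi}):=\min\{1,kr\}\,S(\varphi),\qquad r\ge0. \tag{6}$$

> **ALGORITHM A:** Non–negative dyadic approximation
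>
> INPUT: Matrices $D\ge0$ and $W\ge0$, range $\rho$.
>
> 1. Solve the convex program (3)–(5).
> 2. Draw $\sigma$ uniformly from $\{2^{-1},\dots,2^{-k}\}$.
> 3. Draw an independent standard complex Gaussian vector $g\in\mathbb C^n$.
> 4. Put $G_i=e^{-\mathrm i\omega a_i}g^\top y_i$ for rows and $G_j=e^{\mathrm i\omega a_j}g^\top y_j$ for columns.
> 5. Put $\widehat u_i=\exp(a_i+F(G_i))$ and $\widehat v_j=\exp(a_j-F(G_j))$.
> 6. Replace by zero each factor whose index $x$ has $z_x>1/4$.
>
> OUTPUT: The dyad $\widehat u\widehat v^\top$.

A sawtooth with a fixed $\sigma$ fails to repair the errors $|\theta_{ij}|\approx\sigma$. The random choice spreads this failure over $k$ scales, which gains the factor $\log\log\rho$.

**Lemma 2:** On every medium cell,

$$\mathsf E\,(\widehat u_i\widehat v_j/d_{ij}-1)^2\le C(R/k)\,p_{ij}.$$

## IV. REAL DATA AND POSITIVE WEIGHTS

Let $Y$ be a non–negative dyad approximating $|D|$, and put

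$$b_{ij}:=w_{ij}\min\{|d_{ij}|,Y(i,j)\}^2.$$

Given signs $s_i,s_j\in\{\pm1\}$, call a cell *violated* if $s_is_jd_{ij}<0$. Let $b(s)$ be the sum of $b_{ij}$ over the violated cells, let $b^*$ be its minimum, and let $Y_s$ be the dyad with entries $s_is_jY(i,j)$. Then

$$Q(Y_s)\le2\big\||D|-Y\big\|_W^2+8b(s),\qquad b^*\le Q^*. \tag{7}$$

The first inequality follows from $(d+y)^2\le2(d-y)^2+8\min\{d,y\}^2$ for $d,y\ge0$. For the second, take the signs of any dyad. That dyad pays at least $w_{ij}d_{ij}^2\ge b_{ij}$ on each violated cell.

The algorithm of [1] applies to weighted constraints $s_xs_{x'}=\pm1$ on $n$ signs. In polynomial time it finds signs whose expected violated weight is at most $C\sqrt{\log n}$ times the minimum. We also need a version without $n$.

**Lemma 3:** Suppose that $b_{ij}\le H\mu_i\nu_j$ for given positive probability vectors $\mu,\nu$. For any integer $N\ge2$ one can find signs with

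$$\mathsf E\,b(s)\le C\sqrt{\log N}\;b^*+CH/\sqrt N.$$

The running time is bounded by a polynomial that does not depend on $N$.

Now consider the setting of Theorem 3. We may suppose that $\kappa$ is large, $1\le w_{ij}\le\kappa$ and $\|D\|_F=1$. Zero rows and columns of $D$ receive zero factors and are removed. Denote the Euclidean norms of the remaining rows and columns by $\alpha_i$ and $\beta_j$. The rescaled problem

$$d'_{ij}:=\frac{\kappa^4d_{ij}}{\alpha_i\beta_j},\qquad w'_{ij}:=\frac{w_{ij}\alpha_i^2\beta_j^2}{\kappa^8} \tag{8}$$

has the same cost as the original one under the substitution $u'_i=\kappa^2u_i/\alpha_i$, $v'_j=\kappa^2v_j/\beta_j$.

Let $X_0=u_0v_0^\top$, with $\|u_0\|=1$, be the leading term of the SVD of $D$. One Fisher scoring step of [9] minimizes

$$\|D-X_0-xv_0^\top-u_0y^\top\|_W\quad\text{over } x\perp u_0 \text{ and } y, \tag{9}$$

and returns $X_1:=(u_0+x)(v_0+y)^\top$.

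**Lemma 4:** If $Q^*\le1/(64\kappa)$, then $Q(X_1)\le9Q^*$. Otherwise the problem (8) has a dyad of cost at most $CQ^*$ that satisfies (2) with $\rho=\kappa^3$.

> **ALGORITHM B:** Dyadic approximation with positive weights
>
> INPUT: Matrices $D$ and $W$, normalized as above.
>
> 1. Compute $X_1$ by one Fisher scoring step from the SVD.
> 2. Run Algorithm A on $(|D'|,W')$ with $\rho=\kappa^3$, and undo the rescaling to obtain $Y$.
> 3. Choose signs $s$ by Lemma 3 with $\mu_i=\alpha_i^2$, $\nu_j=\beta_j^2$ and $N=\lceil\kappa^{24}\rceil$.
>
> OUTPUT: Whichever of $X_1$ and $Y_s$ has the smaller cost.

## V. THE LOWER BOUND

A unique game is a bipartite graph with a permutation $\pi_{ab}$ of $\{1,\dots,q\}$ on each edge $(a,b)$. A labeling $\ell$ satisfies the edge if $\pi_{ab}(\ell(b))=\ell(a)$. The value of the game is the largest fraction of edges satisfied by one labeling. The Unique Games Conjecture [10] asserts that for every $\eta>0$ there is a $q$ for which it is NP–hard to distinguish value at least $1-\eta$ from value at most $\eta$.

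In this section $R=2^h$ is a large power of two, and $t_j:=2^{-j}$ for $j=0,\dots,4h$. Let $\Omega$ be the set of multiples of $R^{-4}$ in $[0,R)$, with the uniform distribution. Addition modulo $R$ is denoted by $\oplus$.

Define a symmetric Markov kernel $A$ on $\Omega$ as follows. Move the integer part to each of its neighbors in $\{0,\dots,R-1\}$ with probability $1/4$, without wrapping around, and otherwise keep it. Then draw the fractional part afresh.

Given a game, the *variables* are the pairs $(b,x)$, where $b$ is a right vertex and $x\in\Omega^q$. Let $f$ be a real function on the variables. Choose $a$ as the left endpoint of a uniform edge. A *query at* $x$ draws a fresh uniform edge $(a,b)$ at $a$ and returns $f(b,x\circ\pi_{ab})$.

Draw $x\in\Omega^q$ uniformly, and obtain $y$ by applying $A$ independently to its coordinates. Let $X$, $Y_j$ and $Z$ be the results of queries at $x$, $x\oplus t_j$ and $y$, where the shift acts on every coordinate. Put

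$$\Delta_j:=Y_j-X-t_j,\qquad \Gamma:=Z-X.$$

Then $\mathsf E\Delta_j=-t_j$, and the law of $\Gamma$ is symmetric. Define

$$\Phi(f):=\sum_{j=0}^{4h}\frac{\mathsf E(e^{\Delta_j}-1)^2}{t_j}+\frac{\mathsf Ee^{2\Gamma}}{R}+e^{-3R}\,\mathsf E(e^{2X}+e^{-2X}). \tag{10}$$

The first sum asks $f$ to increase at unit speed along a cyclic shift. A good labeling meets this demand with one drop of size $R$ per cycle. When the game has small value, the second term rules out such large sudden drops.

**Lemma 5:** For every $R$ and $\varepsilon>0$ there is an $\eta>0$, independent of $q$, with the following property. If the game has value at most $\eta$, then

$$\mathsf P(X>c+4s,\ Y_j\le c)\le4\,\mathsf P(\Gamma>s)+\varepsilon$$

for all $f$, all $3h\le j\le4h$, all $c\in\mathbb R$ and all $s>0$.

The drops that remain are small or gradual. In either case their total cost over the scales $t_j$ is bounded below.

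**Lemma 6:** For every large $R$ there is an $\eta>0$ such that the following holds. If the game has value at least $1-\eta$, then $\Phi(f)\le Ch/R$ for some $f$ with values in $[0,R)$. If it has value at most $\eta$, then $\Phi(f)\ge1/200$ for every $f$.

Theorem 4 follows by writing $\Phi$ as the cost of a dyad.

## VI. APPLICATION TO MORTALITY TABLES

In the logistic model of [9], $d_{ij}$ deaths are observed among $n_{ij}$ individuals. We consider logits of the form $O+X$, where $X$ is a dyad and $O$ is a known offset, such as a fixed age profile. Let $\mathrm{Dev}(X)$ be the binomial deviance of this fit.

**Corollary 1:** Suppose that all $n_{ij}$ are positive and $\max n_{ij}\le\kappa\min n_{ij}$, where $\kappa\ge16$. Suppose also that the empirical logits $l_{ij}:=\log\big(d_{ij}/(n_{ij}-d_{ij})\big)$ lie in $[-B,B]$. Then one can compute in polynomial time a dyad $\widehat X$ with

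$$\mathsf E\,\mathrm{Dev}(\widehat X)\le Ce^B\Lambda(\kappa)\,\mathrm{Dev}(X)$$

for every dyad $X$ such that $O+X$ has entries in $[-B,B]$.

Any descent method started from the output of our algorithms retains these guarantees.

## VII. APPENDIX

**Proof of Lemma 1.** Take a minimizer under (2). Since $D\ge0$, we may suppose that its factors are non–negative. For a non–zero factor let $a_x$ be its logarithm and $z_x=0$. For a zero factor let $a_x=-R$ and $z_x=1$. Use the one–dimensional vectors $y_i=e^{\mathrm i\omega a_i}$ and $y_j=e^{-\mathrm i\omega a_j}$, so that

$$\|y_i-d_{ij}^{\,\mathrm i\omega}y_j\|=|e^{\mathrm i\omega\theta_{ij}}-1|.$$

On a medium cell put $p=(u_iv_j/d-1)^2$, omitting the cell indices. If both factors are non–zero, then $p=(e^\theta-1)^2$ and the first two constraints of (4) hold. Otherwise $p=1$ and $e^\theta\le1/d\le2$, so they hold again.

For the other two constraints, first let $p\le1/4$. Then both factors are non–zero and $|\theta|\le2\sqrt p$, which suffices because $\omega\le2$. If $p>1/4$, then

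$$-\theta\le4R+\log2\le20Rp,\qquad |e^{\mathrm i\omega\theta}-1|^2\le4\le16p.$$

On a small cell put $p=(u_iv_j)^2$. This satisfies (5). Since $u_iv_j$ is either zero or at least one, we have $p\le4(d-u_iv_j)^2$. Summing over the cells proves the lemma.

**Proof of Lemma 2.** We omit the cell indices. Note that $k^44^ke^{2k}\le CR/k$ by the choice of $k$.

Suppose first that $p\ge1/4$. Since $\widehat u_i\widehat v_j/d\le e^{k+\theta}\le e^k(1+\sqrt p)$, the squared error is at most $Ce^{2k}p$.

Now let $p<1/4$. Then neither factor is replaced by zero, and $\theta\le\sqrt p$. We have $\widehat u_i\widehat v_j/d=e^\Theta$, where

$$\Theta:=\theta+F(G_i)-F(G_j).$$

By the last constraint of (4),

$$G_i=e^{-\mathrm i\omega\theta}G_j+\zeta,\qquad \mathsf E|\zeta|^2\le16p.$$

Put $\Theta_0:=\theta+F(e^{-\mathrm i\omega\theta}G_j)-F(G_j)$. The radial derivative of $F$ is at most $k^2$ in absolute value, and its tangential derivative at most $k/(\omega\sigma)$. Hence $F$ is Lipschitz with constant $2k^22^k$. Both $\Theta$ and $\Theta_0$ are at most $k+1$, so

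$$\mathsf E(e^\Theta-e^{\Theta_0})^2\le Ck^44^ke^{2k}p.$$

It remains to bound $\mathsf E(e^{\Theta_0}-1)^2$. Write $G_j=re^{\mathrm i\omega\varphi}$ and $\chi:=\min\{1,kr\}$. Then $\varphi$ is uniform modulo $k$, the variables $\varphi,r,\sigma$ are independent, and

$$\Theta_0=\theta+\chi\big(S(\varphi-\theta)-S(\varphi)\big).$$

Since $0\le1-\chi S'\le1/\sigma$, we have $|\Theta_0|\le2^k|\theta|$. If $\theta\ge-4\sqrt p$, this gives $(e^{\Theta_0}-1)^2\le C4^ke^{2k}p$, and we are done.

Otherwise put $\tau:=-\theta>4\sqrt p$. The third constraint of (4) gives $\tau\le40Rp$. Let $\lambda$ be the length of the part of $[\varphi,\varphi+\tau]$ on which $S$ decreases. Then

$$\Theta_0=-(1-\chi)\tau-\chi\lambda/\sigma\le0,$$

so that $(e^{\Theta_0}-1)^2\le\min\{1,\Theta_0^2\}\le|\Theta_0|$. For fixed $\sigma$,

$$\lambda\le\tau,\qquad \mathsf E\lambda=\sigma\tau,\qquad \mathsf P(\lambda>0)\le\sigma+\tau/k.$$

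In particular $\mathsf E(|\Theta_0|\mid r)=\tau$. The event $\chi<1$ has probability at most $k^{-2}$, so it contributes at most $\tau/k^2$. On the event $\chi=1$, for fixed $\sigma$,

$$\mathsf E\min\{1,\lambda^2/\sigma^2\}\le\min\{\sigma+\tau/k,\ \tau^2/\sigma\}\le\tau/k+\min\{\sigma,\tau^2/\sigma\}.$$

The sum of $\min\{\sigma,\tau^2/\sigma\}$ over all powers of two $\sigma$ is at most $4\tau$. Averaging over the $k$ choices of $\sigma$ yields

$$\mathsf E(e^{\Theta_0}-1)^2\le6\tau/k\le240Rp/k.$$

**Proof of Theorem 1.** (a) By Lemmas 1 and 2, the expected cost of the medium cells is at most $C(R/k)Q_\rho$.

Consider a small cell on which the output is non–zero. There $z_i+z_j\le1/2$, so (5) gives $p_{ij}\ge1/2$ and $e^{2(a_i+a_j)}\le2p_{ij}$. Thus the squared error on any small cell is at most $d_{ij}^2+2e^{2k}p_{ij}$. Every dyad satisfying (2) has squared error at least $d_{ij}^2$ on such a cell.

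All entries of the output are at most $\rho^2e^k$. On a large cell its squared error is therefore at most $e^{2k}d_{ij}^2$, while every dyad satisfying (2) has squared error at least $d_{ij}^2/4$.

Hence the small and large cells together cost at most $Ce^{2k}Q_\rho$. Since $e^{2k}\le CR/k\le C\Lambda(\rho)$, part (a) follows.

(b) Replacing $D$ by $|D|$ does not increase $Q_\rho$. Apply (a) to $|D|$, choose the signs by [1], and use (7).

**Proof of Theorem 2.** Write $X=uv^\top$ with $0\le u_i,v_j\le\sqrt m$. Replace by zero all factors smaller than $1/(2\sqrt m)$. Each affected entry was at most $1/2$. Since the data are non–negative integers, the cost grows by a factor of at most $4$. After multiplying both factors by $2\sqrt m$, the dyad satisfies (2) with $\rho=2m$. Apply Theorem 1(a) to $4mD$ and divide the output by $4m$.

**Proof of Lemma 3.** If $N\ge n$, apply [1] directly. Otherwise put $h_{ij}:=\operatorname{sign}(d_{ij})\,b_{ij}/(\mu_i\nu_j)$, so that $|h_{ij}|\le H$. Denote the row signs by $s$ and the column signs by $t$. The violated weight is the $\mu\otimes\nu$ average of

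$$(|h_{ij}|-h_{ij}s_it_j)/2.$$

Sample $N$ columns from $\nu$ and $N$ rows from $\mu$, treating repetitions as distinct.

Let $V(s)$ be the minimum of this average over $t$. Let $V'(s)$ be the same minimum with the average over $\nu$ replaced by the average over the sampled columns $j_1,\dots,j_N$. These are the mean and the sample mean over $j$ of

$$\frac12\Big(\sum_i\mu_i|h_{ij}|-\Big|\sum_i\mu_ih_{ij}s_i\Big|\Big).$$

Symmetrization and the contraction principle, see Theorem 4.12 in [13], give

$$\mathsf E\sup_s|V(s)-V'(s)|\le\frac H{\sqrt N}+C\sum_i\mu_i\,\mathsf E\Big|\frac1N\sum_{l=1}^N\epsilon_lh_{ij_l}\Big|\le\frac{CH}{\sqrt N},$$

where the $\epsilon_l$ are independent random signs.

For signs $t$ on the sampled columns, let $U(t)$ be the minimum over the row signs of the average over $\mu$ and the sampled columns. Let $U'(t)$ be the same quantity for the sampled rows. The same argument gives $\mathsf E\sup_t|U-U'|\le CH/\sqrt N$.

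The expected optimum of the sampled $N\times N$ problem is at most $b^*$. Hence [1] yields $\widehat t$ with $\mathsf E\,U'(\widehat t)\le C\sqrt{\log N}\,b^*$. Choose row signs $\widehat s$ attaining $U(\widehat t)$, and then signs of all columns attaining $V(\widehat s)$. Both choices can be made coordinate by coordinate. Since $V'(\widehat s)\le U(\widehat t)$, the claim follows.

**Proof of Lemma 4.** The weights are positive, so a minimizer $X^*$ exists. Put $\delta:=\sqrt{Q^*}$. Then $\|D-X_0\|_F\le\|D-X^*\|_F\le\delta$.

Suppose that $\delta\le1/(8\sqrt\kappa)$. Then $\|v_0\|\ge7/8$ and $\|X^*-X_0\|_F\le2\delta<\|X_0\|_F$. The left factor of $X^*$ is therefore not orthogonal to $u_0$, and we can write $X^*=(u_0+x^*)(v_0+y^*)^\top$ with $x^*\perp u_0$. From

$$\|X^*-X_0\|_F^2=\|y^*\|^2+\|x^*\|^2\|v_0+y^*\|^2$$

we obtain $\|y^*\|\le2\delta$ and $\|x^*\|\le4\delta$. So the value of (9) at $(x^*,y^*)$ is at most $\delta+8\sqrt\kappa\,\delta^2\le2\delta$.

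Consequently the minimizer $(x,y)$ of (9) satisfies

$$\|x\|^2\|v_0\|^2+\|y\|^2=\|xv_0^\top+u_0y^\top\|_F^2\le9\delta^2.$$

Thus $\|xy^\top\|_W\le8\sqrt\kappa\,\delta^2\le\delta$, and $\|D-X_1\|_W\le3\delta$.

Now suppose that $Q^*>1/(64\kappa)$. Write $X^*=uv^\top$ with $\|u\|=\|v\|=r$. Optimality under scaling gives $r^2\le\|X^*\|_W\le\|D\|_W\le\sqrt\kappa$. If $r^2\le1/\kappa$, then $\|X^*\|_W^2\le1/\kappa\le64Q^*$, and the zero dyad has the required properties.

Otherwise, each $u_i$ is a weighted regression coefficient on $v$, so

$$|u_i|\le\sqrt\kappa\,\alpha_i/r\le\kappa\alpha_i.$$

Similarly $|v_j|\le\kappa\beta_j$. Replace by zero the factors with $|u_i|<\alpha_i/\kappa^2$ or $|v_j|<\beta_j/\kappa^2$. This changes $X^*$ by at most $2r/\kappa^2$ in the Frobenius norm. The squared weighted norm of the change is at most $4/\kappa\le256Q^*$. After the rescaling (8), the non–zero factors have absolute values in $[1,\kappa^3]$.

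**Proof of Theorem 3.** By Lemma 4 we may suppose that $Q^*>1/(64\kappa)$. Lemma 4 and Theorem 1(a) give

$$\mathsf E\big\||D|-Y\big\|_W^2\le C\Lambda(\kappa)Q^*.$$

The entries returned by Algorithm A are at most $\rho^2e^k\le\kappa^9$. Hence $Y(i,j)\le\kappa^5\alpha_i\beta_j$ and $b_{ij}\le\kappa^{11}\alpha_i^2\beta_j^2$. By Lemma 3 and (7),

$$\mathsf E\,b(s)\le C\sqrt{\log\kappa}\,Q^*+C/\kappa\le C\Lambda(\kappa)Q^*.$$

The first inequality of (7) completes the proof.

**Proof of Lemma 5.** Put $t:=t_j\le R^{-3}$. Let $T$ be the shift by $t$ acting on $L^2(\Omega)$, and put $B:=ATA$. The tensor powers of $A$ and $B$ are denoted by the same letters.

*Step 1: a Gaussian coupling.* The non–zero eigenvalues of $A$ are $\cos^2(\pi l/(2R))$, $l=0,\dots,R-1$. So on the space $L_0^2(\Omega)$ of functions with mean zero, both $A$ and $B$ have norm at most $1-R^{-2}$.

Let $\Pi$ be the conditional expectation given the integer part, and let $T_1$ be the shift by $1$. Then $A=A\Pi=\Pi A$ and $\Pi T\Pi=(1-t)\Pi+t\Pi T_1\Pi$. Therefore

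$$\|B-A^2\|\le2t\le R^{-2}.$$

It follows that on $L^2_0(\Omega)^3$ the matrix

$$\begin{bmatrix}\mathrm{Id}&A&B\\A&\mathrm{Id}&A\\B^\top&A&\mathrm{Id}\end{bmatrix} \tag{11}$$

is positive semidefinite. Indeed, the Schur complement of its middle block has diagonal blocks $\mathrm{Id}-A^2\succeq R^{-2}\mathrm{Id}$ and off–diagonal block $B-A^2$. Let $(G,G',G'')$ consist of $q$ independent copies of a centered Gaussian triple with covariance (11).

*Step 2: a triangle inequality.* Fix a real orthonormal basis of $L^2(\Omega)$ containing the constant $1$. Every $g:\Omega^q\to[0,1]$ is a multilinear polynomial in the non–constant basis functions of the $q$ coordinates. The degree–$d$ influence of a coordinate is the sum of the squared coefficients of the terms that contain it and have degree at most $d$. Let $\widetilde g$ be the polynomial obtained by multiplying the terms of degree $l$ by $(1-\beta)^l$.

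We use the following consequence of the invariance principle, Theorem 3.20 in [15]. For $\beta,\varepsilon'>0$ there are $d$ and $\tau>0$, independent of $q$, with this property: if all degree–$d$ influences of $g$ are at most $\tau$, then $\widetilde g(G)$ is within $\varepsilon'$ in $L^2$ of its truncation to $[0,1]$. We call such a function $g$ *regular*.

For suitable $\beta$ and $\varepsilon'$, any regular $g,g',g''$ satisfy

$$\langle g,B(1-g'')\rangle\le\langle g,A(1-g')\rangle+\langle g',A(1-g'')\rangle+\varepsilon/2. \tag{12}$$

To see this, replace the functions by $\widetilde g,\widetilde g',\widetilde g''$. Each scalar product changes by at most

$$\sup_l\,(1-R^{-2})^l\big(1-(1-\beta)^{2l}\big)\le2\beta R^2.$$

By multilinearity and (11), the new scalar products equal the corresponding expectations formed from $\widetilde g(G)$, $\widetilde g'(G')$ and $\widetilde g''(G'')$. Truncating these variables to $[0,1]$ changes the expectations by at most $C\varepsilon'$. Finally, for $r,r',r''\in[0,1]$,

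$$r(1-r'')\le r(1-r')+r'(1-r''), \tag{13}$$

because the difference of the two sides is $rr''(1-r')+r'(1-r)(1-r'')$. This proves (12).

*Step 3: level sets.* For $l=0,\dots,4$, let $g_{b,l}$ be the indicator of $f(b,\cdot)>c+ls$. For a left vertex $a$, let $g_l(x)$ be the average of $g_{b,l}(x\circ\pi_{ab})$ over the edges at $a$. Given $a$, the probability in the lemma equals $\mathsf E\,g_4(x)(1-g_0(x\oplus t))$.

Obtain $y$ from $x$, and $y'$ from $x\oplus t$, by independent applications of $A$. Using (13) twice,

$$g_4(x)(1-g_0(x\oplus t))\le g_4(x)(1-g_3(y))+g_3(y)(1-g_1(y'))+g_1(y')(1-g_0(x\oplus t)).$$

The middle term has expectation $\langle g_3,B(1-g_1)\rangle$. If $g_1,g_2,g_3$ are regular, then (12) bounds the conditional probability by

$$\sum_{l=1}^4\langle g_l,A(1-g_{l-1})\rangle+\varepsilon/2.$$

Averaged over $a$, each of the four scalar products is at most $\mathsf P(X-Z>s)=\mathsf P(\Gamma>s)$.

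It remains to show that regularity fails with probability at most $\varepsilon/2$. For each right vertex $b$, list the coordinates whose degree–$d$ influence on one of $g_{b,1},g_{b,2},g_{b,3}$ is at least $\tau/2$. The list has at most $6d/\tau$ elements. Label $b$ by a random element of its list, or arbitrarily if the list is empty. If regularity fails at $a$, label $a$ by a coordinate of influence greater than $\tau$.

Influences are convex functions of $g$. Hence, for at least a fraction $\tau/2$ of the edges at such a vertex $a$, the matching label belongs to the list of $b$. If regularity failed with probability greater than $\varepsilon/2$, the value of the game would be at least $\varepsilon\tau^2/(24d)$. Any smaller $\eta$ therefore proves the lemma.

**Proof of Lemma 6.** Suppose that a labeling $\ell$ satisfies a fraction $1-\eta$ of the edges, and put $f(b,x):=x_{\ell(b)}$. When both queried edges are satisfied, $|\Gamma|\le2$. In the same case $\Delta_j$ equals $-R$ with probability $t_j/R$, and it is zero otherwise. Hence

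$$\Phi(f)\le\frac{4h+1}R+\frac{e^4}R+2e^{-R}+C\eta R^4e^{2R}.$$

This is at most $Ch/R$ if $\eta\le e^{-3R}$.

For the converse, take $\eta$ small enough for Lemma 5 with $\varepsilon=R^{-7}$. Suppose that the game has value at most $\eta$ and that $\Phi(f)<\delta:=1/200$. Let $\psi$ denote truncation to $[-1,1]$, and define

$$c_j:=\frac{\mathsf E\,\psi(\Delta_j)^2}{t_j},\qquad m_j:=-\frac{\mathsf E\,\psi(\Delta_j)}{t_j}.$$

Since $\psi(r)^2\le3(e^r-1)^2$, we have $\sum_jc_j\le3\delta$. We show that all $m_j$ are small, and then that one of them is large.

Queries at $x$, $x\oplus t_j$ and $x\oplus2t_j$ represent $\Delta_{j-1}$ as a sum $\Delta+\Delta'$, where both terms have the law of $\Delta_j$. The quantity

$$|\psi(\Delta+\Delta')-\psi(\Delta)-\psi(\Delta')|$$

is at most $3$, and it vanishes if $|\Delta|,|\Delta'|\le1/2$. Also $\mathsf P(|\Delta_j|>1/2)\le4t_jc_j$. It follows that $|m_{j-1}-m_j|\le12c_j$. Since $|m_0|\le\sqrt{c_0}$,

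$$m_j\le\sqrt{3\delta}+36\delta<1/3\quad\text{for all } j. \tag{14}$$

Now choose $j\in[3h,4h]$ with $c_j\le3\delta/h$. Put $s:=4\log R\le3h$. The last two terms of (10) give

$$\mathsf P(\Gamma>s)\le R^{-7},\qquad \mathsf P(|X|\ge r)\le e^{3R-2r}.$$

The second bound also holds for $Y_j$, which has the law of $X$. Use Lemma 5 for $|c|\le2R$ and this tail bound for $|c|>2R$. We obtain, for large $R$,

$$\mathsf E(X-Y_j-4s)_+=\int_{\mathbb R}\mathsf P(X>c+4s,\ Y_j\le c)\,dc\le20R^{-6}+e^{-R}\le\frac{t_j}4.$$

Moreover,

$$(-\Delta_j-1)_+\le4s\,\mathbf 1\{\Delta_j<-1\}+(X-Y_j-4s)_+,$$

and $\mathsf P(\Delta_j<-1)\le t_jc_j$. Since $-\psi(r)\ge-r-(-r-1)_+$ and $\mathsf E\Delta_j=-t_j$, we conclude that

$$m_j\ge1-4sc_j-1/4\ge3/4-36\delta>1/2.$$

This contradicts (14).

**Proof of Theorem 4.** Let $R$ be the largest power of two with $R^3e^R\le m$. Then $R/h$ is of the order $\Lambda(m)$. Take $\eta$ from Lemma 6 and $q$ from the conjecture.

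Add one variable $o$ with $f(o)=0$. Then (10) is a sum of polynomially many terms,

$$\Phi(f)=\sum_l\gamma_l\big(e^{f(\xi'_l)-f(\xi_l)}-r_l\big)^2.$$

Here $\xi_l,\xi'_l$ are variables and $\gamma_l>0$. Each $r_l$ is either zero or one of the numbers $e^{t_j}\in[1,e]$. The terms with $r_l\ne0$ have total weight at most $2R^4$. Choose rational numbers $\gamma'_l\in[\gamma_l,2\gamma_l]$, and put $M:=R^3$.

The matrix has two columns for each variable. Its cells are defined as follows.

- For each variable there is a row with datum $M$ and weight $1$ in both of its columns.
- For each term $l$ there is a row with datum $M$ and weight $1$ in the first column of $\xi_l$. This row has datum $\lfloor Mr_l\rfloor$ and weight $\gamma'_l/M^2$ in the second column of $\xi'_l$.
- All other cells have datum $0$ and weight $1/(RIJm^2)$.

The data lie in $\{0,\dots,m\}$, and for fixed $m$ the construction takes polynomial time.

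Suppose that the game has value at least $1-\eta$, and take $f$ from Lemma 6. Give both columns of $\xi$ the factor $e^{f(\xi)}$, and choose the row factors so that the cells of weight $1$ are fitted exactly. The entries of this dyad lie in $[0,Me^R]\subseteq[0,m]$. Its cost is at most

$$4\Phi(f)+CR^4/M^2+1/R\le Ch/R=:Q_0.$$

Now suppose that the game has value at most $\eta$, and consider a dyad of cost $Q\le1$. Since $D\ge0$, we may take its factors to be non–negative. Every cell of weight $1$ is fitted within $1$ of $M$, so all factors are positive. Let $f(\xi)$ be the logarithm of the ratio of the factors in the first columns of $\xi$ and $o$.

The fitted value $\widehat d_l$ in the cell of weight $\gamma'_l/M^2$ satisfies

$$e^{f(\xi'_l)-f(\xi_l)}=\big(1+O(1/M)\big)\,\widehat d_l/M.$$

Therefore

$$\big|e^{f(\xi'_l)-f(\xi_l)}-r_l\big|\le\frac{2\,\big|\widehat d_l-\lfloor Mr_l\rfloor\big|+Cr_l}{M}.$$

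Squaring and summing gives $\Phi(f)\le CQ+C/R^2$. By Lemma 6, for large $R$ the cost $Q$ is at least a positive absolute constant. The same is trivially true when $Q>1$. Hence every dyad has cost at least $c_0\Lambda(m)Q_0$.

**Proof of Corollary 1.** Apply Theorem 3 to the data $l_{ij}-o_{ij}$ with the weights $n_{ij}$. By Taylor's formula, the deviance of a cell equals

$$n_{ij}\,g'(\vartheta)\,(o_{ij}+x_{ij}-l_{ij})^2,$$

where $g$ is the logistic function and $\vartheta$ lies between $l_{ij}$ and $o_{ij}+x_{ij}$. We have $g'\le1/4$ everywhere and $g'\ge e^{-B}/4$ on $[-B,B]$. Thus $\mathrm{Dev}(\widehat X)\le Q(\widehat X)/4$ and $Q(X)\le4e^B\,\mathrm{Dev}(X)$, and the claim follows.
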